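# Undiscounted value iteration with slowly converging parameters in multichain Markov decision problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Federgruen and Schweitzer analysed undiscounted value iteration for a finite Markov decision problem whose parameters are replaced by geometrically convergent approximations. We allow arbitrarily slow convergence, provided that two quantities are $o(1/n)$: the probability assigned to impossible transitions, and the change of the transition probabilities between iterations. The differences of the iterates, taken over the period of the problem, then converge to the corresponding multiple of the maximal gain vector. In the aperiodic case the maximizing policies are eventually optimal. No assumption is made on the chain structure, and neither $o(1/n)$ can in general be replaced by $O(1/n)$. Averaging the approximations removes the second condition.

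We also determine, for each finite problem, exactly which bounds on the parameter errors guarantee this convergence by themselves. There are three types of problems, with critical exponents $0$, $1/2$ and $1$.

KEY WORDS & PHRASES: *multichain Markov decision problems; non-stationary value iteration; slowly converging parameters; exact error thresholds.*

## 1. INTRODUCTION AND SUMMARY

This paper is concerned with value iteration in an undiscounted Markov decision problem (MDP) for which only slowly converging approximations of the parameters are at hand. The state space is $\Omega=\{1,\dots,N\}$, and state $i$ has a finite set $K(i)$ of alternatives. Alternative $k$ earns $q_i^k$ and selects the next state according to the probability row $P_i^k=(P_{ij}^k)_j$. At iteration $n$ one has rewards $q_i^k(n)$ and probability rows $P_i^k(n)$, and computes

$$x(n+1)=Q(n)x(n),\qquad Q(n)y_i=\max_{k\in K(i)}\,[q_i^k(n)+P_i^k(n)y], \tag{1.1}$$

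from an arbitrary $x(0)$. With $|p|=\sum_j|p_j|$, we measure the approximations by their *error* $\theta_n$, their *leak* $\lambda_n$ and their *drift* $\nu_n$:

$$\begin{aligned}
\theta_n&=\max_{i,k}\ \max\{|q_i^k(n)-q_i^k|,\ |P_i^k(n)-P_i^k|\},\\
\lambda_n&=\max_{i,k}\sum_{j:\,P_{ij}^k=0}P_{ij}^k(n),\qquad
\nu_n=\max_{i,k}|P_i^k(n+1)-P_i^k(n)|.
\end{aligned} \tag{1.2}$$

**Throughout the paper we assume $\theta_n\to0$.** The leak and the drift are often much smaller than the error.

**EXAMPLE 1.** Let the parameters depend smoothly on a design variable that does not affect which transitions are possible. If the variable approaches its limit as $(n+1)^{-a}$ with $a>0$, then $\theta_n=O(n^{-a})$, $\lambda_n=0$ and $\nu_n=O(n^{-1-a})$.

**EXAMPLE 2.** Let $P_i^k(n)$ be the relative frequencies in the first $n$ of a sequence of simulated transitions. The error is typically of order $n^{-1/2}$, whereas $\lambda_n=0$ and $\nu_n\le 2/(n+1)$.

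Let $g^*$ be the maximal gain vector. For exact parameters, SCHWEITZER and FEDERGRUEN [11] identified an integer $J^*$, the period of the problem, such that $x(n)-ng^*$ converges along each residue class modulo $J^*$. In [13] they proved that the rate is geometric, and LINS [7] extended this to piecewise affine nonexpansive maps. Non-asymptotic bounds for variants of the method, again with exact parameters, are given by LEE and RYU [6] and ZUREK and CHEN [15].

The closest earlier result is theorem 2 of FEDERGRUEN and SCHWEITZER [3], which carries the stationary theory over to (1.1) under the hypothesis

(H) $\quad\theta_n\to0$ geometrically.

Their convergence arguments adapt readily to $\sum n\theta_n<\infty$, and we claim no credit for that extension. FEDERGRUEN [2] treated a single aperiodic unichain matrix at any rate, and observed that slow convergence can change the limits in the multichain case. The scheme was later used in adaptive control, also on general state spaces; see ACOSTA-ABREU and HERNÁNDEZ-LERMA [1], HERNÁNDEZ-LERMA [4] and HÜBNER [5]. These papers use ergodicity or span-contraction assumptions, which force $g^*$ to be constant.

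For general multichain problems, YU and HEIDT [14] recently obtained $g^*$ and optimal policies from sampled transitions. Their method is model-free and asynchronous, which ours is not. It is built on a decomposition computed from the known transition graph, whereas (1.1) uses no decomposition.

We prove three results for arbitrary finite MDP's.

*First*, if $\lambda_n+\nu_n=o(1/n)$, then

$$x(n+J^*)-x(n)\to J^*g^*, \tag{1.3}$$

however slowly $\theta_n$ tends to zero. If in addition $J^*=1$, the maximizing policies are eventually maximal gain. Theorem 1 proves this under a somewhat weaker hypothesis, with an error estimate that yields the geometric rates of [3] under (H).

*Second*, suppose only a bound $\theta_n\le t_n$ is given, where $0<t_n\to0$. For each individual MDP, this bound guarantees (1.3) if and only if $t_n\omega_n\to0$. It guarantees convergence of $x(n)-ng^*$ along residue classes if and only if $\sum t_n\omega_n<\infty$ (theorem 2). The weight $\omega_n$ is given in the table, where $W$ is the solution set of the $J^*$-step optimality equation.

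| Type | Limit problem | $\omega_n$ | Exponents $a>0$ for which $t_n=(n+1)^{-a}$ guarantees (1.3) |
|---|---|---|---|
| I | $g^*$ constant, $W$ bounded in span | $1$ | all |
| II | $g^*$ constant, $W$ unbounded in span | $1+\sum_{m<n}t_m$ | $a>1/2$ |
| III | $g^*$ not constant | $n+1$ | $a>1$ |

*Third*, averaging the transition probabilities removes the condition on the drift. Together with a standard data transformation, this gives a scheme that finds $g^*$ and maximal gain policies whenever $\lambda_n=o(1/n)$ (corollary 3).

Section 2 collects the known facts that we use. Section 3 studies the stationary problem obtained by freezing the approximations. Sections 4, 5 and 6 contain the three results.

## 2. NOTATION AND PRELIMINARIES

Let $\|y\|=\max_i|y_i|$, $\operatorname{sp}y=\max_iy_i-\min_iy_i$ and $\bar q=\max_{i,k}|q_i^k|$. A vector is *constant* if it is a multiple of $\mathbf 1=(1,\dots,1)$. Let $Q$ be the operator (1.1) with the exact parameters.

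Operators of this form are monotone and commute with the addition of constant vectors. They are therefore nonexpansive both in $\|\cdot\|$ and in sp. For probability rows $p,p'$ we have $|(p-p')y|\le|p-p'|\operatorname{sp}y$. We use these facts without comment. Note also that

$$\lambda_n\le\theta_n,\qquad \nu_n\le\theta_n+\theta_{n+1},\qquad \operatorname{sp}Q(n)y\le\operatorname{sp}y+2(\bar q+\theta_n). \tag{2.1}$$

In [3] the sets of alternatives may differ from $K(i)$ in finitely many iterations. This case is covered by starting after those iterations.

For a pure or randomized stationary policy $f$, let $P(f)$ and $q(f)$ be its transition matrix and reward vector. Let $\Pi(f)$ be the Cesàro limit of the powers of $P(f)$, let $R(f)$ be the set of recurrent states, and let $g(f)=\Pi(f)q(f)$. The policy is *maximal gain* if $g(f)=g^*$. A matrix is *aperiodic* if all its recurrent classes are aperiodic. Put

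$$L(i)=\{k\in K(i):P_i^kg^*=g_i^*\},\qquad Ty_i=\max_{k\in L(i)}[q_i^k+P_i^ky],\qquad V=\{v:Tv=v+g^*\}.$$

For $v\in V$, let $S^*(v)$ be the set of pure policies in $\prod_iL(i)$ that attain the maxima in $Tv$. We use three known facts.

**(F1)** (PUTERMAN [8], ch. 9.) We have $\max_kP_i^kg^*=g_i^*$ for all $i$. The set $V$ is non-empty, and for $v\in V$ the policies in $S^*(v)$ are maximal gain.

**(F2)** ([11], lemma 2.1 and theorems 5.1 and 5.3; see also [3], section 4.) Let $R^*$ be the union of the sets $R(f)$ over all randomized maximal gain policies. Some such policy has $R(f)=R^*$. Let $J^*$ be the least $J\ge1$ such that $P(f)^J$ is aperiodic for some randomized maximal gain $f$ with $R(f)=R^*$. Then $Q^{mJ^*}y-mJ^*g^*$ converges for every $y$. If $Q^my-mg^*$ converges for every $y$, then $J^*=1$.

The *distance* between two MDP's with the same states and alternatives is defined in the same way as $\theta_n$. A *neighbour* of our MDP is an MDP $(q',P')$ such that $P'^k_{ij}=0$ exactly when $P^k_{ij}=0$. Its quantities carry a prime.

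**(F3)** (Cf. SCHWEITZER [9].) For a fixed randomized policy $f$ and neighbours at distance $\theta\to0$, we have $\Pi'(f)=\Pi(f)+O(\theta)$. Indeed, the recurrent classes are unchanged, and the equilibrium distributions and absorption probabilities solve linear systems that are nonsingular at $P(f)$.

A maximal gain policy satisfies $P(f)g^*=g^*$, so it uses only alternatives in the sets $L(i)$. Moreover $T(y+sg^*)=Ty+sg^*$ for real $s$. Adding a large multiple of $g^*$ to an element of $V$, we obtain a vector $v^0\in V$, fixed from now on, with

$$Q(v^0+sg^*)=v^0+(s+1)g^*,\qquad s\ge0. \tag{2.2}$$

If $g^*$ is constant, (2.2) gives $\operatorname{sp}(x(n+1)-v^0)\le\operatorname{sp}(x(n)-v^0)+2\theta_n(1+\operatorname{sp}v^0)$. Together with (2.1), this shows that

$$\operatorname{sp}x(n)=O(n)\ \text{ always},\qquad \operatorname{sp}x(n)=O\Big(1+\sum_{m<n}\theta_m\Big)=o(n)\ \text{ if } g^* \text{ is constant}. \tag{2.3}$$

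We write $J$ for $J^*$. As in [3] and [11], $Q^J$ is the operator of the *$J$-step problem*, whose alternatives are sequences $(f_1,\dots,f_J)$ of pure policies, with transition matrices $P(f_1)\cdots P(f_J)$. Its maximal gain vector is $Jg^*$, and by (F2) its own period is $1$.

Finally, let $S(n,\delta)$ be the set of pure policies that come within $\delta$ of all the maxima in $Q(n)x(n)$. Let $\Delta$ be the least positive value of $\|g(f)-g^*\|$ over pure policies, with $\Delta=\infty$ if there is none.

## 3. THE FROZEN MODEL

In each row $P_i^k(n)$, move the mass on impossible transitions to one state $j$ with $P_{ij}^k>0$. The resulting row $\tilde P_i^k(n)$ satisfies

$$|\tilde P_i^k(n)-P_i^k(n)|\le2\lambda_n,\qquad|\tilde P_i^k(n)-P_i^k|\le\theta_n. \tag{3.1}$$

The *frozen model* at time $n$ has these rows and the exact rewards. Let $\tilde Q(n)$ be its operator. For large $n$ it is a neighbour, at distance at most $\theta_n$.

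**LEMMA 1.**

(a) *For $n\ge1$ the equation $\tilde Q(n)z=(1+1/n)z$ has a unique solution $z(n)$, and $z(n)/n\to g^*$.*

(b) *If $\lambda_n\operatorname{sp}x(n)\to0$, then $x(n)/n\to g^*$.*

**PROOF.** Let $G=\|g^*\|$, and take $a>0$ with $2aG<1$. Put
$$\phi_\pm(s)=s\pm a(1+G^2-s^2),\qquad g_i^\pm=\phi_\pm(g_i^*).$$
Then $g^-+a\mathbf 1\le g^*\le g^+-a\mathbf 1$. On $[-G,G]$, the function $\phi_+$ is strictly increasing and strictly concave, and $\phi_-$ is strictly convex.

Fix $i$ and $k$. If $g_j^*=g_i^*$ for all $j$ with $P_{ij}^k>0$, then $\tilde P_i^k(n)g^\pm=g_i^\pm$. Otherwise, Jensen's inequality and (F1) give $P_i^kg^+<g_i^+$, and also $P_i^kg^->g_i^-$ when $k\in L(i)$. Hence, for large $n$,
$$\tilde P_i^k(n)g^+\le g_i^+\quad(k\in K(i)),\qquad\tilde P_i^k(n)g^-\ge g_i^-\quad(k\in L(i)).$$
Since $Qv^0=Tv^0=v^0+g^*$ and $\theta_n\to0$, it follows that for large $n$

$$\begin{aligned}
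\tilde Q(n)(v^0+ng^+)&\le v^0+(n+1)g^+-\tfrac a2\mathbf 1,\\
\tilde Q(n)(v^0+ng^-)&\ge v^0+(n+1)g^-+\tfrac a2\mathbf 1.
\end{aligned} \tag{3.2}$$

(a) The map $z\mapsto\frac n{n+1}\tilde Q(n)z$ is a monotone contraction, and $z(n)$ is its fixed point. Once $\|v^0\|\le na/2$, (3.2) shows that the map sends $v^0+ng^+$ below itself and $v^0+ng^-$ above itself. Thus $z(n)$ lies between these two vectors. Divide by $n$, let $n\to\infty$, and then let $a\to0$.

(b) By (3.1), $\|x(n+1)-\tilde Q(n)x(n)\|\le\theta_n+2\lambda_n\operatorname{sp}x(n)\le a/2$ for large $n$. By (3.2), the largest component of $x(n)-v^0-ng^+$ is then eventually non-increasing, and the smallest component of $x(n)-v^0-ng^-$ is eventually non-decreasing. All limit points of $x(n)/n$ therefore lie between $g^-$ and $g^+$. Let $a\to0$. □

In the rest of this section suppose that $K(i)=L(i)$ for all $i$. For a neighbour at distance $\theta$, with operator $Q'$, put
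$$r_l(y)=\|Q'^ly-y-lg^*\|.$$
Since $\|Q'(y+lg^*)-Q'y-lg^*\|\le l\theta\operatorname{sp}g^*$, nonexpansiveness gives

$$r_l(Q'y)\le r_l(y)+l\theta\operatorname{sp}g^*. \tag{3.3}$$

The next lemma is the main step. It holds uniformly in $y$, although $Q'y-Qy$ can be arbitrarily large. Rescaling and compactness are used for a single operator near a fixed point in [7]; here the operator and the point both vary.

**LEMMA 2.** *Let $K(i)=L(i)$ for all $i$. There are an integer $M\ge1$ and constants $c_0,C_0>0$ such that, for every neighbour at distance $\theta\le c_0$ and every $y$ with $r_J(y)\le c_0$,*

$$r_J(Q'^{MJ}y)\le\tfrac12r_J(y)+C_0\theta. \tag{3.4}$$

**PROOF.** The $J$-step version of a neighbour is a neighbour of the $J$-step problem, at distance $O(\theta)$. All transition matrices of the $J$-step problem fix $g^*$. We may therefore assume $J=1$.

Suppose the lemma is false. For $s=1,2,\dots$, its failure with $M=s$, $c_0=1/s$ and $C_0=s^2$ provides a neighbour at distance $d_s\le1/s$, and a vector $y_s$ with $\sigma_s:=r_1(y_s)\le1/s$, such that
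$$r_1(Q'^sy_s)>\sigma_s/2+s^2d_s.$$
Primes and $r_1$ now refer to the $s$-th neighbour. For $s\ge2\operatorname{sp}g^*$, (3.3) yields

$$r_1(Q'^my_s)>\sigma_s/2+s^2d_s/2,\qquad0\le m\le s. \tag{3.5}$$

Taking $m=0$ shows that $\sigma_s>0$ and $d_s/\sigma_s\to0$.

Define
$$b_i^k(s)=\big[q_i'^k+P_i'^ky_s-(y_s)_i-g_i^*\big]/\sigma_s.$$
Then $\max_kb_i^k(s)\in[-1,1]$ for each $i$. Along a subsequence, $b_i^k(s)\to b_i^k\in[-\infty,1]$ for all $i,k$, and the sets $B(i)=\{k:b_i^k>-\infty\}$ are non-empty. Let $\mathcal B$ be the MDP with alternatives $B(i)$, rewards $b_i^k$ and rows $P_i^k$.

The vectors $u_s(m)=(Q'^my_s-y_s-mg^*)/\sigma_s$ satisfy $u_s(0)=0$ and
$$u_s(m+1)_i=\max_k\big[b_i^k(s)+P_i'^ku_s(m)+m(P_i'^k-P_i^k)g^*/\sigma_s\big].$$
By induction on $m$, they converge to the value iterates $u(m)$ of $\mathcal B$ started at $0$. From (3.5),

$$\|u(m+1)-u(m)\|\ge\tfrac12\quad\text{for all }m. \tag{3.6}$$

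We show that $\mathcal B$ has maximal gain vector $0$ and period $1$. By (F2), this contradicts (3.6).

For a fixed randomized policy $f$ of the original problem, let $b(f;s)$ be the reward vector formed from the numbers $b_i^k(s)$. We have $\Pi'(f)P'(f)=\Pi'(f)$ and $\Pi(f)g^*=g^*$. Hence (F3) gives

$$\sigma_s\Pi'(f)b(f;s)=\Pi'(f)[q'(f)-g^*]=g(f)-g^*+O(d_s). \tag{3.7}$$

If $f$ uses only alternatives of $\mathcal B$, the left side tends to zero, so $g(f)=g^*$. Dividing (3.7) by $\sigma_s$ then gives $\Pi(f)b(f)=0$ in the limit. Thus every randomized policy of $\mathcal B$ has gain $0$ in $\mathcal B$ and satisfies $R(f)\subseteq R^*$.

Next, let $f^*$ be an aperiodic randomized maximal gain policy of the original problem with $R(f^*)=R^*$. By (3.7), $\Pi'(f^*)b(f^*;s)\to0$. Let $i\in R^*$, and let $f^*$ use $k$ in state $i$ with positive probability. The $i$-th component of $\Pi'(f^*)b(f^*;s)$ is an average of numbers not exceeding $1$, in which the weight of $b_i^k(s)$ has a positive limit. Hence $k\in B(i)$.

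So $\mathcal B$ has a policy $f^\circ$ that agrees with $f^*$ on $R^*$. The recurrent classes of $f^*$ are recurrent classes of $f^\circ$. There are no others, because $R(f^\circ)\subseteq R^*$. Thus $f^\circ$ is aperiodic and maximal gain in $\mathcal B$, and its recurrent set contains that of every policy of $\mathcal B$. Therefore $\mathcal B$ has period $1$. □

## 4. THE NON-STATIONARY MODEL

Put

$$\epsilon_n=\theta_n+(\lambda_n+\nu_n)\operatorname{sp}x(n),\qquad\rho_n=\|x(n+J)-x(n)-Jg^*\|. \tag{4.1}$$

We replace (H) by

(H′) $\quad\epsilon_n\to0$.

Two solutions of (1.1) remain a bounded distance apart, so (H′) does not depend on $x(0)$. By (2.3), it holds whenever $\lambda_n+\nu_n=o(1/n)$. If $g^*$ is constant, $\lambda_n+\nu_n=O(1/n)$ suffices.

**THEOREM 1.** *Assume* (H′), *and let $x(0)$ be arbitrary.*

(a) *$x(n)/n\to g^*$. For each $\delta\ge0$, we have $S(n,\delta)\subseteq\prod_iL(i)$ for large $n$.*

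(b) *$x(n+J)-x(n)\to Jg^*$. More precisely,*

$$\rho_n\le C'\gamma^n+C\sum_{m=0}^{n+J-1}\gamma^{n-m}\epsilon_m, \tag{4.2}$$

*where $C$ and $\gamma\in(0,1)$ depend only on the limit MDP, and $C'$ is independent of $n$.*

(c) *Suppose $x(n+1)-x(n)\to g^*$, as is the case when $J=1$. If $0\le\delta<\Delta$, then for large $n$ every policy in $S(n,\delta)$ is maximal gain.*

(d) *Suppose $\sum\epsilon_n<\infty$, and put*
$$\tau_n=\gamma^n+\sum_{m<n}\gamma^{n-m}\epsilon_m+\sum_{m\ge n}\epsilon_m.$$
*There is a sequence $w(n)$ with $w(n+J)=w(n)$ and $Tw(n)=w(n+1)+g^*$ such that*
$$\|x(n)-ng^*-w(n)\|=O(\tau_n).$$

(e) *Suppose $\sum\epsilon_n<\infty$ and that $v=\lim[x(n)-ng^*]$ exists, as it does when $J=1$. Then $v\in V$. If $0<\delta_n\to0$ and $\tau_n/\delta_n\to0$, then $S(n,\delta_n)=S^*(v)$ for large $n$.*

**PROOF.** (a) The first assertion is lemma 1(b). It implies
$$n^{-1}\big[q_i^k(n)+P_i^k(n)x(n)-x(n+1)_i\big]\to P_i^kg^*-g_i^*,$$
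and this limit is negative for $k\notin L(i)$.

(b) Deleting the alternatives outside the sets $L(i)$ changes neither $g^*$ nor the set of maximal gain policies, and hence does not change $J$. By (a), $x(n)$ eventually follows the recursion of the reduced problem. We may therefore assume $K(i)=L(i)$, keeping $\theta_n,\lambda_n,\nu_n$ as upper bounds.

Take $M,c_0,C_0$ from lemma 2, and put $A=MJ$ and $c=c_0/2$. Choose $n_1$ such that, for $n\ge n_1$, the reduced recursion holds, $\theta_n\le\min(1,c_0)$, and the frozen model is a neighbour.

An *orbit* is a solution of $y(m+1)=Q(m)y(m)$, $m\ge p$, for some $p\ge n_1$. Define $\epsilon_m(y)$ and $\rho_m(y)$ as in (4.1), and put
$$E_n(y)=\sum_{m=n}^{n+A+J-1}\epsilon_m(y).$$
Every orbit stays a bounded distance from $x$, so $E_n(y)\to0$. Call an orbit *good* if $\rho_n(y)\to0$.

*Step 1: small residuals contract.* For $n\le m<n+A+J$, (3.1) gives
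$$\|Q(m)y(m)-\tilde Q(n)y(m)\|\le\theta_m+(2\lambda_n+\nu_n+\dots+\nu_{m-1})\operatorname{sp}y(m).$$
By (2.1), $\operatorname{sp}y(m)\le\operatorname{sp}y(l)+2(A+J)(\bar q+1)$ for $n\le l\le m$. With the first two inequalities of (2.1), this bounds the right side by a constant times $E_n(y)$. Adding these one-step errors, we obtain
$$\|y(n+h)-\tilde Q(n)^hy(n)\|\le C_2E_n(y),\qquad0\le h\le A+J,$$
where $C_2$ depends only on the limit MDP.

With $Q'=\tilde Q(n)$, it follows that $|\rho_{n+h}(y)-r_J(Q'^hy(n))|\le2C_2E_n(y)$ for $0\le h\le A$. Now (3.3) and (3.4) provide a constant $C_1\ge2C_2$, depending only on the limit MDP, such that

$$\rho_{n+h}(y)\le\rho_n(y)+C_1E_n(y),\qquad0\le h\le A, \tag{4.3}$$

$$\rho_{n+A}(y)\le\tfrac12\rho_n(y)+C_1E_n(y)\quad\text{if }\rho_n(y)\le c\text{ and }C_1E_n(y)\le c/2. \tag{4.4}$$

Taking upper limits in (4.4) shows that an orbit with $\limsup\rho_n(y)<c$ is good.

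*Step 2: there is a good orbit.* We start an orbit $y$ at a large time $p$.

If $g^*$ is not constant, take $y(p)=z(p)$ from lemma 1(a), applied to the reduced problem. Then $\|y(m)-x(m)\|\le\|z(p)-x(p)\|=o(p)$, while $\operatorname{sp}x(m)/m\to\operatorname{sp}g^*>0$. For large $p$ we thus have $\operatorname{sp}y(m)\le2\operatorname{sp}x(m)$ for all $m\ge p$.

If $g^*$ is constant, take $y(p)=v^0$, and use only those $p$ for which $\operatorname{sp}x(p)\le1+\operatorname{sp}x(m)$ for all $m\ge p$. There are arbitrarily large such $p$, because every tail of the sequence $\operatorname{sp}x(m)$ comes within $1$ of its infimum. Then
$$\operatorname{sp}y(m)\le\operatorname{sp}x(m)+\operatorname{sp}(v^0-x(p))\le2\operatorname{sp}x(m)+1+\operatorname{sp}v^0.$$

In both cases, as $p\to\infty$, we have $\sup_{n\ge p}E_n(y)\to0$ and $\tilde Q(p)y(p)-y(p)\to g^*$. By (3.3) with $l=1$, the latter implies $r_J(y(p))\to0$ for $Q'=\tilde Q(p)$. Hence $\rho_p(y)\to0$.

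Fix $p$ such that $\rho_p(y)\le c$ and $C_1E_n(y)\le c/2$ for all $n\ge p$. By induction, (4.4) applies at $p,p+A,p+2A,\dots$, and $\rho_n(y)\to0$ along this sequence. By (4.3), $y$ is good.

*Step 3: every orbit starting at time $p$ is good.* Let $y$ be good and let $\|y'(p)-y(p)\|\le c/4$. By nonexpansiveness, $|\rho_n(y')-\rho_n(y)|\le c/2$ for all $n\ge p$. So $y'$ is good by step 1. Any starting vector can be reached from that of step 2 in finitely many moves of length at most $c/4$. In particular, $x$ is good.

*Step 4: the estimate.* We now know that (4.4) applies to $x$ for all $n\ge n_2$, say. With $l=\lfloor(n-n_2)/A\rfloor$, iteration gives
$$\rho_n\le2^{-l}c+2C_1\sum_{a=1}^l2^{-a}E_{n-aA}(x).$$
Put $\gamma=2^{-1/A}$. If $\epsilon_m$ occurs in $E_{n-aA}(x)$, then $m\le n+J-1$ and $2^{-a}\le\gamma^{n-m}$. Each $m$ occurs for at most two values of $a$. This proves (4.2) with $C=4C_1$; the indices $n<n_2$ are absorbed in $C'$.

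(c) Let $f$ belong to $S(n,\delta)$ for infinitely many $n$, and let $\tilde P(f;n)$ be its matrix in the frozen model. Along these $n$, (3.1) and (H′) give
$$q(f)+\tilde P(f;n)x(n)-x(n)\ge g^*-(\delta+o(1))\mathbf 1.$$
Multiply by the Cesàro limit of the powers of $\tilde P(f;n)$. The terms in $x(n)$ cancel, and (F3) gives $g(f)\ge\Pi(f)g^*-\delta\mathbf 1$. By (a), $\Pi(f)g^*=g^*$. So $\|g(f)-g^*\|\le\delta<\Delta$, and $f$ is maximal gain. There are only finitely many pure policies, which proves (c).

(d) Summing (4.2) gives $\sum_{l\ge n}\rho_l=O(\tau_n)$, and $\tau_n$ decreases to zero. Hence
$$w(n)=\lim_{a\to\infty}\,[x(n+aJ)-(n+aJ)g^*]$$
exists, is periodic, and satisfies the stated estimate.

We claim that $|P_i^k(n)-P_i^k|\operatorname{sp}x(n)=O(\tau_n)$. If $g^*$ is constant, this holds because $\operatorname{sp}x(n)$ is bounded and $\theta_n\le\tau_n$. Otherwise, $\operatorname{sp}x(n)\le2\operatorname{sp}x(m)$ for large $n$ and all $m\ge n$, and we use $|P_i^k(n)-P_i^k|\le\sum_{m\ge n}\nu_m$.

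Consequently, for $k\in L(i)$,

$$q_i^k(n)+P_i^k(n)x(n)-x(n+1)_i=q_i^k+P_i^kw(n)-w(n+1)_i-g_i^*+O(\tau_n). \tag{4.5}$$

By (a), the maximum of the left side over $L(i)$ is eventually zero. Letting $n\to\infty$ in a residue class gives $Tw(n)=w(n+1)+g^*$.

(e) Here $w(n)=v$ for all $n$, so $v\in V$. The left side of (4.5) is $O(\tau_n)$ if $k$ attains the maximum in $Tv_i$, and it has a negative limit for the other $k\in L(i)$. Alternatives outside $L(i)$ are excluded by (a). □

Under (H), both $\epsilon_n$ and $\tau_n$ decrease geometrically. With the stationary results of [11], theorem 1 then gives theorem 2 of [3], apart from its part (e), to which we return in section 5. Our constants $C$ and $\gamma$ come from a compactness argument and are not explicit.

The next two examples show that neither the drift nor the leak may in general be of order $1/n$.

**EXAMPLE 3.** States 2 and 3 are absorbing, with rewards $1$ and $0$. In state 1, "go" earns $0$ and leads to state 2 with probability $p=1/2$, and otherwise to state 3. "Wait" earns $1/4$ and stays in state 1. Then $g^*=(1/2,1,0)$, $J=1$, and waiting is not maximal gain.

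Approximate $p$ by the relative frequency $p(n)$ of heads in the first $n$ tosses of a fair coin. Then $\lambda_n=0$ and $\nu_n\le2/(n+1)$. From $x(0)=0$ we get
$$x(n+1)_1=\max\{np(n),\ x(n)_1+\tfrac14\}.$$
Whenever toss $n$ is tails, $np(n)=(n-1)p(n-1)\le x(n)_1$. Waiting is then the only maximizer, and $x(n+1)_1-x(n)_1=1/4$. Almost surely this happens at half of all iterations in the long run.

**EXAMPLE 4.** Take two absorbing states with rewards $0$ and $1$, and approximate $P_{12}=0$ by $P_{12}(n)=1/(n+1)$. Then $\lambda_n=1/(n+1)$ and $\nu_n=O(n^{-2})$. From $x(0)=0$, induction gives $x(n)_1=(n-1)/2$ for $n\ge1$, although $g_1^*=0$.

## 5. THE ERROR TOLERANCE OF A GIVEN MODEL

For constant $g^*$, let $W=\{w:Q^Jw=w+Jg^*\}$. The MDP is of *type I* if sp is bounded on $W$, and of *type II* otherwise. It is of *type III* if $g^*$ is not constant.

The set $W$ is a finite union of polyhedra and is invariant under the addition of constant vectors. In type II its section $\{w\in W:w_1=0\}$ is unbounded, and therefore contains a half-line:

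$$w+su\in W\quad(s\ge0),\qquad\|u\|=1,\quad\operatorname{sp}u>0. \tag{5.1}$$

The type can be read from the transition graph and $R^*$. We include the criterion for convenience; compare the description of $V$ in [12]. Call $j$ *accessible* from $i$ if $j=i$ or some sequence of possible transitions leads from $i$ to $j$.

**LEMMA 3.** *Let $g^*$ be constant and $J=1$. The MDP is of type I if and only if every state of $R^*$ is accessible from every state.*

**PROOF.** Suppose that accessibility holds together with (5.1). Dividing $Q(w+su)=w+su+g^*$ by $s\to\infty$ gives $u_i=\max_kP_i^ku$. So the set where $u$ is minimal is closed under all alternatives, and hence contains $R^*$. Some $f$ lies in $S^*(w+su)$ for arbitrarily large $s$. It is maximal gain and satisfies $P(f)u=u$. Thus each component of $u=\Pi(f)u$ is an average of values on $R^*$. So $u$ is constant, a contradiction.

Conversely, let $j\in R^*$ be inaccessible from $i$, and let $D$ be the set of states accessible from $i$. Take a randomized maximal gain policy with a recurrent class $\Gamma$ containing $j$, and let $\pi$ be the equilibrium distribution of $\Gamma$. Then $\Gamma\cap D=\emptyset$. Start exact value iteration at $v^0$ increased by $s$ on $\Gamma$, and let $w\in W$ be the limit in (F2). On $D$ we have $w=v^0$. Since $\pi Qy\ge\pi(y+g^*)$ for all $y$, also $\pi w\ge\pi v^0+s$. Hence $\operatorname{sp}(w-v^0)\ge s$, and $s$ is arbitrary. □

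In particular, unichain and weakly communicating problems with $J=1$ are of type I. If $J>1$, the lemma applies to the $J$-step problem.

Fix positive numbers $t_n\to0$, and call approximations *admissible* if $\theta_n\le t_n$ for all $n$. Let $\omega_n=1$ in type I, $\omega_n=1+\sum_{m<n}t_m$ in type II, and $\omega_n=n+1$ in type III.

**THEOREM 2.** *For every finite MDP the following hold.*

(a) *Admissible approximations satisfy $\operatorname{sp}x(n)=O(\omega_n)$ and $\epsilon_n=O(t_n\omega_n+t_{n+1}\omega_{n+1})$.*

(b) *For every infinite set $\mathcal N$ of positive integers, there are $\kappa>0$ and admissible approximations such that, for every $x(0)$,*
$$\rho_{n-J}+\rho_{n-J+1}\ge\kappa\min(1,t_n\omega_n)\quad\text{for infinitely many }n\in\mathcal N.$$

(c) *$x(n+J)-x(n)\to Jg^*$ for all admissible approximations if and only if $t_n\omega_n\to0$.*

(d) *$x(n)-ng^*$ converges along each residue class modulo $J$, for all admissible approximations, if and only if $\sum t_n\omega_n<\infty$.*

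*Parts* (c) *and* (d) *hold for each choice of $x(0)$.*

**PROOF.** (a) The second assertion follows from the first and (2.1), since $\omega_n$ is non-decreasing. In types II and III the first assertion follows from (2.3).

In type I, let $R=3+\sup_{w\in W}\operatorname{sp}(w-v^0)$ and $Y=\{y:\operatorname{sp}(y-v^0)\le R\}$. The continuous functions $y\mapsto\operatorname{sp}(Q^my-v^0)$ are non-increasing in $m$, and by (F2) their limit is at most $R-3$. As $Y$ is compact modulo constant vectors, there is one $m$ with $\operatorname{sp}(Q^my-v^0)<R-2$ on $Y$.

The maps $G_n=Q(n+m-1)\cdots Q(n)$ converge to $Q^m$ uniformly on $Y$. So $\operatorname{sp}(G_ny-v^0)\le R-1$ on $Y$ for large $n$. If $s=\operatorname{sp}(y-v^0)>R$, comparison with the point $v^0+(R/s)(y-v^0)\in Y$ gives
$$\operatorname{sp}(G_ny-v^0)\le(s-R)+(R-1)=s-1.$$
Thus $\operatorname{sp}(x(n+m)-v^0)\le\max\{R,\operatorname{sp}(x(n)-v^0)\}$ for large $n$, and $\operatorname{sp}x(n)$ is bounded.

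(b) Suppose that $Q(n-J)=Q$, and that $Q$ agrees with $T$ at $x(n-J)$ and $x(n)$. Since $T(y+Jg^*)=Ty+Jg^*$, we then have $\|Qx(n)-x(n-J+1)-Jg^*\|\le\rho_{n-J}$. Hence

$$\rho_{n-J}+\rho_{n-J+1}\ge\|Q(n)x(n)-Qx(n)\|. \tag{5.2}$$

Choose an infinite set $\mathcal M\subseteq\mathcal N$ whose elements exceed $J$ and are more than $J$ apart.

If $\omega_n$ is bounded, then $g^*$ is constant and $Q=T$. Add $t_n$ to all rewards when $n\in\mathcal M$, and use the exact parameters otherwise. For $n\in\mathcal M$ the right side of (5.2) is $t_n$, which suffices.

Now let $\omega_n\to\infty$. Take $\mathcal M$ so sparse that it has $o(\omega_n)$ elements up to $n+J$. We first construct reward approximations, exact whenever $n$ or $n+J$ lies in $\mathcal M$, and a sequence $\zeta(n)$ that solves (1.1) with these rewards and the exact rows, such that

$$\operatorname{sp}\zeta(n)/\omega_n\to\sigma>0. \tag{5.3}$$

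In type III, take the exact rewards and $\zeta(n)=v^0+ng^*$.

In type II, start from (5.1). For $0\le l\le J$, the function $s\mapsto Q^l(w+su)$ is piecewise affine with finitely many pieces. After moving $w$ along the half-line, we may therefore write
$$Q^l(w+su)-lg^*=w(l)+su(l)\quad\text{for all }s\ge0.$$
We have $w(J)=w(0)$ and $u(J)=u(0)$. Extend both sequences periodically, so that
$$Q(w(l)+su(l))=w(l+1)+su(l+1)+g^*,\qquad s\ge0,\ l\ge0.$$
By nonexpansiveness, $\|u(l)\|$ and $\operatorname{sp}u(l)$ are non-increasing in $l$. Being periodic, they are constant.

Let $t_n'=0$ if $n$ or $n+J$ lies in $\mathcal M$, and $t_n'=t_n$ otherwise. Put $s_n=\sum_{m<n}t_m'$; sparseness gives $s_n/\omega_n\to1$. Then
$$q_i^k(n)=q_i^k+t_n'\,u(n+1)_i,\qquad\zeta(n)=w(n)+s_nu(n)+ng^*$$
have the required properties.

In both types we now also change the rows at the times $n\in\mathcal M$:
$$P_i^k(n)=(1-\alpha_n)P_i^k+\alpha_ne_1,\qquad\alpha_n=\tfrac12\min(t_n,1/\omega_n),$$
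where $e_j$ denotes the $j$-th unit row. These approximations are admissible. Each change moves $Q(n)\zeta(n)$ by at most $2\alpha_n\operatorname{sp}\zeta(n)=O(1)$. By sparseness, $\|x(n)-\zeta(n)\|=o(\omega_n)$ for every $x(0)$.

In type III this implies $x(n)/n\to g^*$, so $Qx(n)=Tx(n)$ for large $n$. In type II we have $Q=T$. Hence (5.2) holds for large $n\in\mathcal M$.

For these $n$ we have $Q\zeta(n)=\zeta(n+1)$, so $\operatorname{sp}Qx(n)/\omega_n\to\sigma$ by (5.3). Moreover, $Q(n)x(n)-Qx(n)$ differs from $\alpha_n[x(n)_1\mathbf 1-Qx(n)]$ by at most $\alpha_n\bar q$ in norm. Therefore, for large $n\in\mathcal M$,
$$\|Q(n)x(n)-Qx(n)\|\ge\alpha_n\big[\tfrac12\operatorname{sp}Qx(n)-\bar q\big]\ge\tfrac\sigma6\min(1,t_n\omega_n).$$

(c) Sufficiency follows from (a) and theorem 1(b). For necessity, apply (b) to a set $\mathcal N$ on which $t_n\omega_n$ is bounded away from zero.

(d) Sufficiency follows from (a) and theorem 1(d). Suppose $\sum t_n\omega_n=\infty$. In types I and II this forces $\sum t_n=\infty$. Adding $t_n$ to all rewards gives $x(n)=Q^nx(0)+(\sum_{m<n}t_m)\mathbf 1$, so $x(n)-ng^*$ is unbounded.

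In type III, choose states with $g_i^*<g_j^*$. Keep the rewards exact, and replace every row $p$ by $(1-\alpha_n)p+\alpha_ne_j$, where $\alpha_n=\min(1,t_n/2)$. Let $\pi$ be the $i$-th row of $\Pi(f)$ for a maximal gain policy $f$. Then $\pi P(f)=\pi$ and $\pi q(f)=\pi g^*=g_i^*$, so
$$\pi x(n+1)-\pi x(n)-g_i^*\ge\alpha_n[x(n)_j-\pi x(n)].$$
If $x(n)-ng^*$ were bounded, the left sides would have bounded partial sums. The right side would equal $\alpha_n[n(g_j^*-g_i^*)+O(1)]$, whose sum is $+\infty$. This is a contradiction. □

The condition in (d) also suffices for part (e) of theorem 2 in [3], which concerns schemes restarted at a late iteration. Indeed, by telescoping,
$$\sup_m\|Q(n+m-1)\cdots Q(n)y-Q^my\|\le\sum_{l\ge0}\theta_{n+l}(1+\operatorname{sp}Q^ly)=O\Big(\sum_{l\ge n}t_l\omega_l\Big),$$
and the last expression takes the place of the geometric rate.

At the threshold of type II, the policies can fail as well as the gain estimates.

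**EXAMPLE 5.** In example 3, change the reward of state 2 to $0$ and that of waiting to $-1$. Then $g^*=0$, $J=1$, and the problem is of type II. Approximate the reward of state 2 by $\sqrt{n+1}-\sqrt n$, and take $p(n)=\frac12+(-1)^n/\sqrt n$ for $n\ge4$. Thus $\theta_n=O(n^{-1/2})$. From $x(0)=0$ we get
$$x(n+1)_1=\max\{\tfrac12\sqrt n+(-1)^n,\ x(n)_1-1\},\qquad n\ge4.$$
For every odd $n\ge5$ the second term is at least $\frac12\sqrt{n-1}$, so the non-optimal alternative is the only maximizer.

## 6. AVERAGED APPROXIMATIONS

The drift, unlike the error, is under the control of the user. Put $\bar P_i^k(0)=P_i^k(0)$, and consider the scheme

$$\begin{aligned}
\bar P_i^k(n)&=\bar P_i^k(n-1)+\tfrac2{n+2}\big[P_i^k(n)-\bar P_i^k(n-1)\big],\\
x(n+1)_i&=\tfrac12x(n)_i+\max_{k\in K(i)}\big[q_i^k(n)+\tfrac12\bar P_i^k(n)x(n)\big].
\end{aligned} \tag{6.1}$$

The first line is the familiar running mean with weights proportional to $m+1$, $0\le m\le n$. The second line applies the data transformation of SCHWEITZER [10].

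**COROLLARY 3.** *Consider any finite MDP and any $x(0)$. Let $\theta_n\to0$ and $n\lambda_n\to0$.*

(a) *In* (6.1), *$x(n+1)-x(n)\to g^*$. For large $n$, every policy attaining the maxima is maximal gain.*

(b) *If $\theta_n+n\lambda_n=O(n^{-a})$ with $0<a<1$, then $\|x(n+1)-x(n)-g^*\|=O(n^{-a})$.*

**PROOF.** The scheme is an instance of (1.1) for the MDP with matrices $\frac12(I+P(f))$. These are aperiodic and have the same Cesàro limits as $P(f)$. So all gains are unchanged and the period is $1$.

Let $\bar\theta_n$ and $\bar\lambda_n$ be the means of $\theta_m$ and $\lambda_m$, $m\le n$, with weights proportional to $m+1$. The approximations in (6.1) have error at most $\theta_n+\bar\theta_n$, leak at most $\bar\lambda_n$, and drift at most $2(\theta_{n+1}+\bar\theta_n)/(n+3)$. By (2.3), the quantity $\epsilon_n$ for this scheme is
$$O\Big(\theta_n+\theta_{n+1}+\bar\theta_n+\frac1{n+2}\sum_{m\le n}(m+1)\lambda_m\Big).$$
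This tends to zero, and in case (b) it is $O(n^{-a})$. Apply theorem 1(b) and (c). □

With convergent reward approximations, the corollary applies almost surely to the relative frequencies of example 2. In particular, it repairs example 3.

The leak can also be removed if any bound $\theta_n\le t_n\to0$ is known. Once $Nt_n<1$, replace the entries $P_{ij}^k(n)\le t_n$ by zero and renormalize the rows. The new approximations have no leak, and their error is at most $(2N+1)t_n$.

Some information of this kind is indispensable: no deterministic procedure that reads the approximations one at a time can find $g^*$ in the limit for all MDP's and all convergent sequences. To see this, take the two states of example 4 with $P_{12}=\alpha$. Then $g_1^*=1$ for $\alpha>0$, and $g_1^*=0$ for $\alpha=0$. Supply such a procedure with $\alpha=1$ until its estimate of $g_1^*$ exceeds $1/2$, then with $\alpha=1/2$ until this happens again, then with $\alpha=1/3$, and so on. Each stage must end, since the procedure is correct on eventually constant data. The resulting sequence converges to $\alpha=0$, but the estimates exceed $1/2$ infinitely often.
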